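# Robust Set2Graph: The Exponential Cost of Lipschitz Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that map sets to graphs commonly consist of an equivariant encoder followed by a decoder acting on each edge. For sets of $n$ points in $\mathbb R^d$, a single encoder of width $O(nd)$ makes such a model universal. This guarantee ignores sensitivity: the decoder may amplify small errors without bound, even when the target is 1-Lipschitz.

This paper determines the width needed for *robust* universality, where the encoder is 1-Lipschitz under entrywise perturbations and the decoder is $D$-Lipschitz. For every fixed $d\ge2$, the logarithm of the optimal width is $n/D^{1+1/d}$ when features are measured in the maximum norm, and $n/D^2$ when the norm can be chosen freely. Both statements hold up to logarithmic factors and an additive $O(\log n)$, and the lower bounds apply to every architecture. Equivalently, we find the trade-off between dimension and distortion for embedding the bottleneck distance in normed spaces.

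## 1 Introduction

A set-to-graph function takes $n$ unordered points in $\mathbb R^d$ and attaches a feature to every $k$-tuple of them. Clustering, triangulation and vertex finding in particle physics all have this form. Serviansky et al. [1] showed that every continuous function of this kind is approximated by a composition $\psi\circ\beta\circ\phi$. Here $\phi$ computes $m$ features per point, $\beta$ concatenates the features of $k$ points, and $\psi$ acts on each $k$-edge separately. The encoder $\phi$ need not depend on the target, and $m=O(nd)$ is enough [4].

In applications every coordinate is measured with some error. The standard way to certify a network against such errors is to bound the Lipschitz constants of its stages and multiply them [19, 20]. For ordered inputs the encoding stage costs nothing, since the identity is a perfect encoder. For sets on a line, sorting plays the same role. This raises the following question: *is there an encoder of moderate width through which every 1-Lipschitz set-to-graph function factors, with a decoder of moderate Lipschitz constant $D$?*

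We show that the answer is negative already in the plane. More precisely, we (i) prove exponential lower bounds on the width of all such encoders, and (ii) construct encoders that match them. For fixed $d\ge2$ and $k$, up to logarithmic factors and an additive $O(\log n)$ in the middle column, the result is:

| Norm on the features | Logarithm of the least width | Least $D$ at polynomial width |
|---|---|---|
| maximum norm | $n/D^{1+1/d}$ | $n^{d/(d+1)}$ |
| best possible norm | $n/D^{2}$ | $n^{1/2}$ |

The lower bounds do not restrict how the features are computed. Attention, sorting, depth and high-order tensors inside the encoder therefore do not help. In the maximum norm, training the encoder for the target does not help either, unless it has exponentially many parameter bits.

## 2 Previous work

**Universal set models.** Universality is known for invariant [2], set-to-set [3] and set-to-hypergraph [1] models. For sum pooling, latent dimension $2nd+1$ suffices [4] and $d(n-1)$ is necessary [5]. Exponential width bounds are known for pooling architectures with analytic activations [6]. Our bounds assume only a Lipschitz condition.

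**Bi-Lipschitz invariants.** Sum pooling is not bi-Lipschitz [4], while sorted projections [7] and max filters [8] can be. For the Frobenius matching distance, Dym et al. [9] obtain distortion $O(n^2)$ by sorting, and prove a lower bound of order $\sqrt n$ for that construction. Blum-Smith et al. [10] study general orbit spaces. This literature concerns Euclidean feature spaces. We know of no earlier superpolynomial width bound for arbitrary set encoders, either in the maximum norm or in general norms.

**Embedding matching distances.** Obstructions to embedding Wasserstein spaces and persistence diagrams in Hilbert space, and in some other Banach spaces, appear in [11–14]. They do not rule out the maximum norm, into which every finite metric embeds isometrically. The Hausdorff distance, which ignores multiplicities, has low-dimensional embeddings in that norm for sets in a bounded grid of fixed dimension [15].

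**Related methods.** Chains of points that carry mass cheaply were used by Andoni, Naor and Neiman [11]. Our lower bounds also use the level-set iteration of Gromov and Milman [24], Fourier analysis on flat tori as in Khot and Naor [17], and the principle that a spectral gap limits dimension in every norm [18]. Our encoders use Matoušek's random-subset argument [16], likelihood-ratio truncation as in [23], and the passage from Hilbert space factorization to approximate rank [22].

## 3 Robust set-to-hypergraph models

**Sets and $k$-edges.** A *cloud* is a multiset of points in $\mathbb R^d$, stored as the rows of a matrix $X\in\mathbb R^{n\times d}$. We write $|\cdot|$ for the largest absolute entry of a vector, matrix or tensor. All lengths in $\mathbb R^d$ refer to this norm. The *bottleneck distance* is
$$\operatorname{dist}(X,Y)=\min_{\sigma\in S_n}|X-\sigma\cdot Y|.$$
An invariant function has the same Lipschitz constant for $|\cdot|$ and for $\operatorname{dist}$. A set-to-$k$-edge function $G$ assigns a vector $G(X)_{\mathbf i}$ to every tuple $\mathbf i$ of $k$ distinct indices, and satisfies $G(\sigma\cdot X)_{\sigma(\mathbf i)}=G(X)_{\mathbf i}$.

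**The model.** An encoder of width $m$ is an equivariant map $\phi:\mathbb R^{n\times d}\to\mathbb R^{n\times m}$. Together with a decoder $\psi$ it defines
$$F(X)_{\mathbf i}=\psi\big(\phi(X)_{i_1},\dots,\phi(X)_{i_k}\big).\tag{1}$$
Fix a *latent norm* $\|\cdot\|$ on $\mathbb R^m$, and measure a tuple of rows by the largest of their norms.

**Robust universality.** We call $\phi$ *$D$-robustly universal* if it is 1-Lipschitz, and every 1-Lipschitz $G$ can be approximated arbitrarily well on each compact set by (1) with a $D$-Lipschitz $\psi$.

**Embeddings.** An invariant map $\Phi:\mathbb R^{n\times d}\to(\mathbb R^m,\|\cdot\|)$ is a *$D$-embedding* if
$$\operatorname{dist}(X,Y)/D\le\|\Phi(X)-\Phi(Y)\|\le\operatorname{dist}(X,Y)\qquad\text{for all }X,Y.$$
Let $m_\infty(n,d,D)$ be the least such $m$ for the maximum norm, and $m_*(n,d,D)$ the least such $m$ over all norms.

**Lemma 1.** *Let $1\le k<n$.*

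*(a) A $D$-robustly universal encoder yields a $2D$-embedding of $(n-k)$-point clouds in its latent space.*

*(b) If $\Phi$ is a $D$-embedding, then $\phi(X)_i=[x_i,\Phi(X)]$ is $(2k+1)D$-robustly universal, with the maximum of the two norms as latent norm. Every target is represented exactly.*

The proof is in the supplementary material.

**Separating classes.** A class $\mathcal H$ of invariant 1-Lipschitz real functions is *$D$-separating* if $\sup_{f\in\mathcal H}|f(X)-f(Y)|\ge\operatorname{dist}(X,Y)/D$ for all $X,Y$. In that case
$$m_\infty\le\#\mathcal H,\qquad m_*\le\dim\operatorname{span}\mathcal H.\tag{2}$$
For the second inequality, subtract $f(0)$ from each $f$ and norm the span by the Lipschitz constant. Then send $X$ to the evaluation functional at $X$ in the dual space.

## 4 The width of robustly universal models

Throughout, $c,C>0$ are absolute constants and $C_d$ depends only on $d$. Their values may change from line to line. Logarithms are natural unless a base is shown.

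**Theorem 1.** *For $n,d\ge2$ and $D\ge1280$,*
$$c\,\frac{n}{D^{1+1/d}}\ \le\ \log\big(3m_\infty(n,d,D)\big)\ \le\ C_d\left(\frac{n(\log D)^{1/d}}{D^{1+1/d}}+\log n\right).$$

**Theorem 2.** *For $n,d\ge2$ and $D\ge1280$,*
$$c\,\frac{n}{D^2\log^4n}\ \le\ \log\big(3m_*(n,d,D)\big)\ \le\ C\left(\frac{nd}{D^2}+1\right)\log(nd).$$

Both lower bounds hold for all $D\ge1$. By Lemma 1, the theorems have the following corollary.

**Theorem 3.** *Let $d\ge2$ and $n\ge k+2$. The least width of a $D$-robustly universal encoder obeys the bounds of Theorem 1 for the maximum latent norm, and those of Theorem 2 for the best latent norm. The constants, including the threshold on $D$, now also depend on $k$.*

The encoder in Lemma 1(b) does not depend on $k$, so it can be shared by all edge sizes of a hypergraph.

The proof has three parts. First, we build families of clouds in which one point can be transferred between two places along many independent routes. Second, we show that few Lipschitz features cannot detect such a transfer. Third, we construct matching encoders at one scale and extend them to all scales.

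### 4.1 Conveyor belts

Consider a finite directed graph drawn in $\mathbb R^d$, where edges may overlap. Each edge $e$ is a constant-speed curve $\gamma_e:[0,1]\to\mathbb R^d$ of length $\ell_e$, and carries $N_e\ge1$ points. Each vertex $v$ has an integer budget $b_v\ge0$.

A real flow $t=(t_e)$ is *admissible* if its net inflow at every $v$ has absolute value at most $b_v$. For such a flow, let $Z(t)$ consist of:

- the points $\gamma_e\big((j+\{t_e\})/N_e\big)$ for $0\le j<N_e$, where $\{\cdot\}$ is the fractional part;
- at each vertex $v$, a number of copies of $v$ equal to $\deg v+b_v$ plus the net inflow of $\lfloor t\rfloor$ at $v$.

These multiplicities are nonnegative, and the total number of points does not depend on $t$. We also allow additional fixed points.

Our graphs have two *shores*, which are sets $A,B\subset\mathbb R^d$ at distance at least $1$. All vertices and fixed points lie in $A\cup B$. Each edge lies within one shore or is a *bridge*, meaning a unit segment from $A$ to $B$ with $N_e=1$. Distinct bridges are at distance at least $1$.

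**Lemma 2.** *Let $t,t'$ be admissible.*

*(a) $\operatorname{dist}(Z(t),Z(t'))\le\max_e(\ell_e/N_e)|t_e-t'_e|$.*

*(b) If $t'-t$ is integral, the two clouds differ only in their vertex multiplicities, by the net inflow of $t'-t$.*

*(c) If $Y$ is obtained from $Z(t)$ by moving one point from $A$ to $B$, then $\operatorname{dist}(Z(t),Y)\ge1/2$.*

*Proof.* When $t_e$ increases through an integer, the belt deposits one point at its head and takes one from its tail. Hence $Z$ is continuous for $\operatorname{dist}$. The segment from $t$ to $t'$ is admissible and contains finitely many such events. Between them, the points on $e$ move with speed at most $\ell_e|t_e-t_e'|/N_e$. This proves (a), and (b) follows from the definition.

For (c), the bridge point with parameter $u$ is at distance at least $u$ from $A$ and at least $1-u$ from $B$. Add to $A$ the bridge points of $Z(t)$ with $u\le1/2$, and add the others to $B$. The resulting sets are at distance at least $1/2$, and their union contains both clouds. The clouds have different numbers of points in the first set, so every matching crosses between the sets. ∎

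### 4.2 A simple lower bound for the maximum norm

The gradient of a 1-Lipschitz function has $\ell_1$ norm at most $1$. If $M$ independent belts all produce the same transfer, the function must divide this gradient among them. On average it therefore sees only $O(1/M)$ of the transfer. The next lemma turns this observation into an exponential tail bound.

**Lemma 3.** *Let $d\ge2$, let $M,J\ge1$ be integers, and let $n\ge50JM^{1+1/d}$. There is a random pair $X,Y$ of $n$-point clouds in $[0,n]^d$, always at distance at least $1/2$, such that every invariant 1-Lipschitz real function $F$ on these clouds satisfies*
$$\Pr\big[|F(X)-F(Y)|>25/M\big]\le3e^{-J/8}.$$

*Proof.* **The clouds.** Put $s=\lceil M^{1/d}\rceil$ and fix $M$ distinct vectors $z\in\{1,\dots,s\}^d$. The shores are two interleaved combs:
$$A=\{x_2\le0\}\cup\{x_1\in2\mathbb Z,\ x_2\le s\},\qquad B=\{x_2\ge s+1\}\cup\{x_1\in2\mathbb Z+1,\ x_2\ge1\}.$$
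For $1\le i\le J$, let $a_i=(2si,0,\dots,0)$ and $b_i=(2si,s+1,0,\dots,0)$. For each $z$, place a bridge
$$(2si+2z_1+u,\ z_2,\dots,z_d),\qquad0\le u\le1.$$
Join $a_i$ to its start by an edge inside $A$, and join its end to $b_i$ by an edge inside $B$. Both edges can be drawn with length at most $4s$, and each carries $4s$ points.

Give the vertices $a_i,b_i$ budget $3$, and all other vertices budget $0$. Add fixed points at spacing $1/M$ along the segments $[a_1,a_J]$ and $[b_1,b_J]$. The number of points is at most
$$J\big(M(8s+5)+2(M+3)+4sM\big)\le25sJM\le n.$$
Pad with copies of $a_1$ to reach $n$ points.

Send flow $\theta_{iz}$ along the three edges of route $(i,z)$, and put $q_i=\sum_z\theta_{iz}$. By Lemma 2, the resulting cloud $Z(\theta)$ is 1-Lipschitz in $\theta$ on $\{\max_i|q_i|\le3\}$. It is periodic under the lattice $\Lambda$ of integer vectors with all $q_i=0$.

Modulo $\Lambda$, the shift $T_i\theta=\theta+e_{iz}$ does not depend on $z$. It replaces one copy of $a_i$ by $b_i$. Sliding the fixed points by one place gives
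$$\operatorname{dist}\big(Z(T_i\theta),Z(T_1\theta)\big)\le1/M.\tag{3}$$

Choose $\theta$ uniformly from the compact set $\Omega=\{0\le q_i\le2\text{ for all }i\}/\Lambda$. Set $X=Z(\theta)$ and $Y=Z(T_1\theta)$. Their distance is at least $1/2$ by Lemma 2(c).

**The tail bound.** Let $f=F\circ Z$, $g=f\circ T_1-f$, and $P(t)=\Pr[|g|>t]$. By Rademacher's theorem,
$$\sum_{i,z}\big(|\partial_{iz}f|+|\partial_{iz}g|\big)\le3\quad\text{almost everywhere.}\tag{4}$$
Put $\eta=24/(MJ)$, fix $t\ge\eta+1/M$, and let $w$ be the indicator of $\{|g|>t-\eta\}$.

Suppose that $|g(\theta)|>t$ and $q_i\le1$. The path $\theta+ue_{iz}$, $0\le u\le1$, stays in $\Omega$. If $w=1$ along the whole path, then $f$ changes by at least $t-1/M\ge\eta$, by (3). Otherwise $|g|$ drops by at least $\eta$ before $w$ first vanishes. In both cases
$$\int_0^1\big((|\partial_{iz}f|+|\partial_{iz}g|)\,w\big)(\theta+ue_{iz})\,du\ge\eta.$$
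Integrate over these $\theta$, use translation invariance, and sum over $(i,z)$. By (4),
$$\eta M\ \mathbb E\big[\#\{i:q_i\le1\}\,\mathbf 1_{|g|>t}\big]\le3P(t-\eta).$$
The $q_i$ are independent and uniform on $[0,2]$. By Hoeffding's inequality, the count is at least $J/4$ except with probability $e^{-J/8}$. Therefore
$$P(t)\le\tfrac12P(t-\eta)+e^{-J/8}.$$
Applying this $J$ times, starting from $P(1/M)\le1$, gives $P(25/M)\le2^{-J}+2e^{-J/8}$. ∎

**Lower bound in Theorem 1.** Take $M=\lfloor50D\rfloor+1$ and $J=\lfloor n/(50M^{1+1/d})\rfloor$. If $J=0$, the bound is trivial for small $c$. Otherwise, for each pair in Lemma 3, some coordinate of a $D$-embedding differs by at least $1/(2D)>25/M$. A union bound gives $3me^{-J/8}\ge1$. ∎

### 4.3 The lower bound for arbitrary norms

For a general norm we cannot argue one coordinate at a time. We instead perturb all belts randomly. Independent perturbations partly cancel, so routes can share their belts, and $O(M\log M)$ points then support $M$ bridges.

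Let $M=2^K\ge2$. For a dyadic interval $u\subset\{1,\dots,M\}$ and $\theta\in\mathbb R^M$, define
$$q_u(\theta)=\sum_{z\in u}\theta_z,\qquad q(\theta)=\sum_{z=1}^M\theta_z,\qquad[\theta]=\max_u\frac{|q_u(\theta)|}{\sqrt{\#u}}.$$
Let $\Lambda$ be the lattice of integer vectors with $q=0$.

**Lemma 4.** *If $n\ge CMK$, there are $\Lambda$-periodic $n$-point clouds $Z(\theta)$, defined for $|q(\theta)|\le3M$ and contained in one planar square of side $C\sqrt M$, such that*
$$\operatorname{dist}(Z(\theta),Z(\theta'))\le C[\theta-\theta'],\qquad\operatorname{dist}(Z(\theta),Z(\theta+e_1))\ge1/2.$$

The construction is in the supplementary material.

**Lower bound in Theorem 2.** We may assume that $n$ exceeds an absolute constant. Take the largest $M$ allowed by Lemma 4, so that $M\ge cn/\log n$. Let $\Phi$ be a $D$-embedding in $(\mathbb R^m,\|\cdot\|)$.

*A function on a group.* Choose a 1-Lipschitz $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. On $\mathbb R^M/\Lambda$ define
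$$f(\theta)=\chi(q(\theta)/M)\big(\Phi(Z(\theta))-\Phi(Z(0))\big),$$
extended by zero. The second factor has norm at most $C\sqrt M$, and $|q(v)|\le\sqrt M[v]$. Thus $f$ is $C$-Lipschitz for $[\cdot]$.

Normalize Haar measure so that $\{|q|\le3M\}$ has measure $1$, and write $\|f\|_2^2=\int\|f\|^2$. Let $T$ be translation by $e_1$. Then
$$\|f\|_2\le C\sqrt M,\qquad\|f(\cdot+v)-f\|_2\le C[v],\qquad\|(T-I)f\|_2\ge c/D.\tag{5}$$
The second bound holds because the difference is supported on a set of measure at most $2$. The third follows by integrating over $\{|q|\le M\}$.

*Frequency decomposition.* The characters of the group are $e^{2\pi i\langle\xi,\theta\rangle}$, where all $\xi_z$ are congruent modulo $1$ to one number $\omega\in[-1/2,1/2]$. The operator $T$ multiplies such a character by $e^{2\pi i\omega}$. Moreover, $|\xi_z|\ge|\omega|$ for **every** $z$.

Fix a smooth even function $\zeta$ equal to $1$ on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. Let $P_j=I$ for $j<0$, and for $j\ge0$ let
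$$P_j=\sum_{l\in\mathbb Z}2^{-j}\hat\zeta(2^{-j}l)\,T^l.$$
By Poisson summation, $P_j$ has multiplier $\zeta(2^j\omega)$. Summing the absolute values of its coefficients, and of their differences, shows that $P_j$ has operator norm at most $C$ and $(T-I)P_j$ has operator norm at most $C2^{-j}$. These bounds hold for every latent norm.

Put $f_j=(P_{j-1}-P_j)f$ for $0\le j\le K$. Its spectrum lies in $\{|\omega|\ge2^{-j-3}\}$, and $P_{j-2}f_j=f_j$. In particular,
$$\|(T-I)f_j\|_2\le C2^{-j}\|f_j\|_2.\tag{6}$$

*Bounding each piece.* Let $A_\tau$ average translations by $v$ uniform in $[-\tau,\tau]^M$. There are fewer than $2M$ dyadic intervals, so Hoeffding's inequality gives $\mathbb E[v]\le C\tau\sqrt K$ for the expectation of the norm $[v]$. By (5),
$$\|f_j-A_\tau f_j\|_2\le C\tau\sqrt K.$$
The multiplier of $A_\tau$ is $\prod_z\frac{\sin(2\pi\tau\xi_z)}{2\pi\tau\xi_z}$. On the spectrum of $f_j$, its modulus is at most $\exp(-cM\min\{1,\tau^24^{-j}\})$.

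By John's theorem, every norm on $\mathbb R^m$ is within a factor $\sqrt m$ of a Euclidean norm. Plancherel's identity therefore gives
$$\|A_\tau f_j\|_2\le\sqrt m\,\exp\big(-cM\min\{1,\tau^24^{-j}\}\big)\|f_j\|_2.$$
Take $\tau=C_12^j\sqrt{\log(3m)/M}$ with $C_1$ a large absolute constant. If $C_1^2\log(3m)>M$, the desired bound already holds. Otherwise the factor in the last display is at most $1/2$, and so
$$\|f_j\|_2\le C2^j\sqrt{K\log(3m)/M}.$$

Finally, $f=\sum_{j=0}^Kf_j+P_Kf$. Combining (5) and (6),
$$c/D\le CK^{3/2}\sqrt{\log(3m)/M}+C2^{-K}\sqrt M.$$
The last term is $C/\sqrt M$. Hence $\log(3m)\ge cM/(D^2K^3)\ge cn/(D^2\log^4n)$. ∎

### 4.4 Matching encoders

Let $\mathcal B=[0,20n]^{n\times d}$. A class of invariant 1-Lipschitz functions $\mathcal B\to[-1,1]$ is *$\delta$-resolving* if, for every $X,Y\in\mathcal B$ with $\operatorname{dist}(X,Y)\ge5$, some member satisfies $|f(X)-f(Y)|\ge\delta$.

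**Lemma 5.** *For every integer $2\le L\le n$ there is a $1/(2L)$-resolving class $\mathcal H$ with*
$$\log\#\mathcal H\le C_d\left(\frac{n(\log L)^{1/d}}{L^{1+1/d}}+\log n\right).$$

**Lemma 6.** *For every $2\le L\le nd$ there is a $1/(4L)$-resolving class $\mathcal H$ with*
$$\log\dim\operatorname{span}\mathcal H\le C\left(\frac{nd}{L^2}+1\right)\log(nd).$$

Let $X^\uparrow$ denote $X$ with each column sorted. Its entries are invariant and 1-Lipschitz.

**Lemma 7.** *There are at most $2dn^2$ linear operators on functions with the following property. The images of any $\delta$-resolving class under these operators, together with the entries of $X^\uparrow$, form a $(160/\delta)$-separating class on $\mathbb R^{n\times d}$.*

These lemmas are proved in the supplementary material.

**Upper bounds in Theorems 1 and 2.** Apply Lemma 5 with $L=\min\{n,\lfloor D/320\rfloor\}$, or Lemma 6 with $L=\min\{nd,D/640\}$. Then apply Lemma 7 and (2). ∎

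## 5 Applications

### 5.1 Trained encoders

So far one encoder had to serve all targets. The obstruction persists when the encoder is chosen for the target, even if the decoder has unlimited size.

**Proposition 1.** *Let $d\ge2$, $n>k$ and $D\ge1$. Let $\mathcal F$ be a finite family of 1-Lipschitz encoders of width $m$ on $[0,1]^{n\times d}$, with the maximum latent norm. Suppose that every scalar 1-Lipschitz set-to-$k$-edge function is within uniform error $1/(10n)$ of a model (1) with $\phi\in\mathcal F$ and a $D$-Lipschitz decoder. Then*
$$\max\{m,\log_2\#\mathcal F\}\ge\tfrac16\exp\big(c(n-k)/D^{1+1/d}\big).$$

Here $\log_2\#\mathcal F$ is at most the number of trainable bits in the encoder. The proof, given in the supplementary material, combines Lemma 3 with a union bound in the spirit of Bubeck and Sellke [21].

### 5.2 Wasserstein distances

Let $\operatorname{dist}_p(X,Y)=\min_\sigma\big(\sum_i|x_i-y_{\sigma(i)}|^p\big)^{1/p}$. Since $\operatorname{dist}\le\operatorname{dist}_p\le n^{1/p}\operatorname{dist}$, Theorem 2 shows that every embedding of planar $n$-point clouds under $\operatorname{dist}_p$, in any $m$-dimensional normed space, has distortion at least
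$$\frac{c\,n^{1/2-1/p}}{\log^2n\,\sqrt{\log(3m)}}.$$
For every fixed $p>2$, this is a positive power of $n$ whenever $m\le\exp(n^{o(1)})$.

### 5.3 Persistence diagrams

Both lower bounds use only clouds in a bounded region. Translate the planar constructions far above the diagonal. They become persistence diagrams, and their bottleneck distance equals $\operatorname{dist}$. Up to logarithmic factors, every vectorization of $n$-point diagrams in polynomial dimension therefore has distortion at least $n^{2/3}$ in the maximum norm, and at least $n^{1/2}$ in every norm.

## 6 Conclusion

Linear width suffices for universal set-to-graph models. Robust universality in dimension at least two requires exponential width or a polynomial loss in the Lipschitz constant, and we have determined this trade-off up to logarithmic factors. The matching encoders are existence results: we bound their width but not the time needed to evaluate them. Making them efficient and removing the logarithmic gaps are natural next steps. The lower bound of Section 5.2 gives no information for $p\le2$.

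## Broader Impact

The results are theoretical. They limit worst-case robustness certificates obtained by composing a general-purpose set encoder with a Lipschitz decoder. They do not rule out robust models for particular tasks or data distributions.

---

# Supplementary Material

## A Proofs

### Proof of Lemma 1

**(a)** For an $(n-k)$-point cloud $X$, let $\bar X$ be $X$ preceded by $k$ zero rows. Set $\Phi(X)=\phi(\bar X)_1$. This map is invariant and 1-Lipschitz. By equivariance, the first $k$ rows of $\phi(\bar X)$ coincide.

Approximating the target $G(\cdot)_{\mathbf i}=\operatorname{dist}(\cdot,\bar Y)$ on $\{\bar X,\bar Y\}$ gives
$$\operatorname{dist}(\bar X,\bar Y)\le D\|\Phi(X)-\Phi(Y)\|.$$
In a matching of $\bar X$ with $\bar Y$, equally many points of $X$ and of $Y$ are matched to added zeros. Matching these points to each other shows that $\operatorname{dist}(X,Y)\le2\operatorname{dist}(\bar X,\bar Y)$.

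**(b)** Let $b$ be the distance between the decoder inputs for $(X,\mathbf i)$ and $(Y,\mathbf j)$. Relabel $Y$ and $\mathbf j$ so that $|X-Y|=\operatorname{dist}(X,Y)=W$. Then $W\le Db$, and $|y_{i_l}-y_{j_l}|\le W+b$ for each $l$.

The partial injection $i_l\mapsto j_l$ consists of disjoint paths and cycles. Close each path into a cycle and fix all other indices, obtaining a permutation $\pi$. The matrix $Y'$ with rows $y_{\pi(i)}$ satisfies $G(Y')_{\mathbf i}=G(Y)_{\mathbf j}$ and $|Y-Y'|\le k(W+b)$. Thus
$$|G(X)_{\mathbf i}-G(Y)_{\mathbf j}|\le W+k(W+b)\le(2k+1)Db.$$
So the decoder is well defined and $(2k+1)D$-Lipschitz on the inputs that occur. McShane's theorem extends each output coordinate to the whole space with the same constant. ∎

### Proof of Lemma 4

We first build the shores. A *tile* is a rectangle containing sets $A,B$ at distance at least $1$, where $A$ contains the bottom side and $B$ contains the top side.

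The level-$0$ tile is $[0,2]\times[0,3]$. Its set $A$ is the bottom side together with $\{1\}\times[0,1]$, and its set $B$ is the top side together with $\{1\}\times[2,3]$. Its bridge is $\{1\}\times[1,2]$.

Given a tile $[0,w]\times[0,h]$, construct the next one as follows.

1. Adjoin its reflection in the top side.
2. Add to $A$ the sets $\{-1\}\times[0,2h]$ and $[-1,0]\times\{0,2h\}$.
3. Add to $B$ the sets $\{w+1\}\times[0,2h]$ and $[w,w+1]\times\{h\}$.
4. Exchange the two coordinates and translate.

The shores remain at distance at least $1$. Indeed, reflection does not bring a point closer to the original rectangle. The new sides are at distance $1$ from the doubled rectangle. Each new horizontal segment is no closer to any point of that rectangle than its attachment point is. Bridges remain at distance at least $1$, because each is at distance $1$ from the boundary of its own level-$0$ tile.

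The dimensions change by $(w,h)\mapsto(2h,w+2)$. Hence a level-$j$ tile has $2^j$ bridges and sides of length $O(2^{j/2})$.

Take the level-$K$ tile. Its subtiles correspond to the dyadic intervals $u$. For a level-$0$ subtile, let $a_u\in A$ and $b_u\in B$ be the ends of its bridge. For any other subtile, let them be the midpoints of its two distinguished sides.

If $u'$ is the parent of $u$, draw an edge $a_{u'}\to a_u$ inside $A$ and an edge $b_u\to b_{u'}$ inside $B$. The added segments allow both to have length $O(\sqrt{\#u})$. Let each carry $\#u$ points and flow $q_u(\theta)$. Bridge $z$ carries flow $\theta_z$.

This flow is conserved except at the two vertices of the whole tile, which receive budget $3M$. All other budgets are $0$. Each level uses $O(M)$ points, so there are $O(MK)$ in total. Pad with fixed points in $A$. All claims now follow from Lemma 2. ∎

### Proof of Lemma 5

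Put
$$\epsilon=1/L,\qquad r=\big\lceil(L/\log L)^{1/d}\big\rceil,\qquad h=1+16\cdot3^d\,\frac{n}{rL}.$$
We construct a random invariant 1-Lipschitz function $f$ with values in $[0,\epsilon]$ such that, for every fixed $X,Y\in\mathcal B$ at distance greater than $4$,
$$\Pr\big[|f(X)-f(Y)|=\epsilon\big]\ge e^{-C_d(h+\log n)}.\tag{7}$$
Clouds of different sizes are regarded as infinitely far apart.

**A random region.** A *cell* is a closed cube of the grid $r\mathbb Z^d$. Cells are adjacent if they intersect. Independently for each cell $Q$, choose $t_Q$ uniformly in $(0,r/2)$, and let $Q^+$ be the closed $t_Q$-neighborhood of $Q$.

A *description* is a pair $(\mathcal P,\mathcal P')$ of disjoint sets of cells whose union is connected, has at most $3^dh$ cells, and contains a cell within distance $r$ of $[0,20n]^d$. A connected set of $S$ cells is traced by a walk of length at most $2S$. Hence the number $R$ of descriptions is at most $e^{C_d(h+\log n)}$. Choose one uniformly, and set
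$$U=\bigcup_{Q\in\mathcal P}Q^+\ \setminus\ \bigcup_{Q\in\mathcal P'}Q^+.$$

Call $U$ a *witness* if every point of $X$ and $Y$ is at distance at least $\epsilon$ from $\partial U$, and $\operatorname{dist}(X\cap U,Y\cap U)>4$. We claim that
$$\Pr[U\text{ is a witness}]\ge2^{-3^dh}R^{-2}.\tag{8}$$

Call $Q$ *light* if its open $r$-neighborhood contains at most $rL/8$ of the $2n$ points, and *heavy* otherwise. Each point lies in at most $3^d$ such neighborhoods, so at most $h$ cells are heavy.

Call $Q$ *clear* if all points are at distance at least $\epsilon$ from $\partial Q^+$. Each nearby point excludes an interval of values of $t_Q$ of length at most $2\epsilon$. A light cell is therefore clear with probability at least $1/2$.

Condition on all light cells being clear, and order the cells. Partition $\mathbb R^d$ into the following pieces:

- for each light $Q$, the set $Q^+$ minus the enlargements of earlier adjacent light cells;
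- for each connected component of heavy cells, its union minus the enlargements of adjacent light cells.

This is a partition because nonadjacent cells have disjoint enlargements. In the second type, enlarging the heavy cells does not change the piece. So every piece containing a point has a description. Its boundary lies in the boundaries of enlarged light cells.

If the two clouds were within distance $4$ on every piece, they would be within distance $4$ overall. Hence some piece is a witness, and some fixed description gives a witness with conditional probability at least $1/R$. This event involves at most $3^dh$ independent variables $t_Q$, and conditioning increases the density of each by a factor at most $2$. That description is chosen with probability $1/R$, which proves (8).

**Random templates.** Let $\mathcal N$ be the set of clouds with at most $n$ points, all of them integer points within distance $1$ of $U$. The number of available locations is at most an integer $V$ satisfying $h\le V\le C_dhL/\log L$. Since $n/V\le rL\le2L^2$,
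$$\log\#\mathcal N\le\log\binom{n+V}{V}\le V\log\big(e(1+n/V)\big)\le C_dhL.\tag{9}$$

Choose $\rho$ uniformly from $\{1,1+\epsilon,\dots,2-\epsilon\}$, and $j$ uniformly from $\{1,\dots,\lceil\log_2\#\mathcal N\rceil+1\}$. Include each member of $\mathcal N$ in a set $\mathcal S$ independently with probability $2^{-j}$. Let $\mu(Z)$ be the least distance from a point of $Z$ to $\partial U$, and define
$$f(Z)=\min\Big\{\epsilon,\ \mu(Z),\ \big(\operatorname{dist}(Z\cap U,\mathcal S)-\rho\big)_+\Big\}.$$

This function is 1-Lipschitz. If $\operatorname{dist}(Z,Z')\ge\mu(Z)$, then $f(Z)-f(Z')\le\mu(Z)\le\operatorname{dist}(Z,Z')$. Otherwise an optimal matching respects $U$, and each of the three terms changes by at most $\operatorname{dist}(Z,Z')$.

Suppose that $U$ is a witness. We follow the argument of [16]. Let $N_X(t)$ and $N_Y(t)$ count the templates within distance $t$ of $X\cap U$ and $Y\cap U$. Both are positive at $t=1$. On one of the $L$ steps from $1$ to $2$, their minimum grows by a factor at most $\Gamma=(\#\mathcal N)^{1/L}$. After possibly exchanging $X$ and $Y$, there is thus a value of $\rho$ with
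$$N_Y(\rho+\epsilon)\le\Gamma N_X(\rho).$$

Take $j$ with $2N_Y(\rho+\epsilon)\le2^j<4N_Y(\rho+\epsilon)$. Then $\mathcal S$ misses the ball of radius $\rho+\epsilon$ about $Y\cap U$ with probability at least $1/2$. It meets the ball of radius $\rho$ about $X\cap U$ with probability at least $1/(8\Gamma)$. The balls are disjoint, so these events are independent. Together they give $f(X)=0$ and $f(Y)=\epsilon$.

By (9), $\Gamma\le e^{C_dh}$, and there are at most $C_dhn^2$ choices of $(\rho,j)$. With (8), this proves (7).

**One class for all pairs.** The grid of mesh $\epsilon/4$ in $\mathcal B$ contains at most $e^{C_dn\log n}$ pairs. By (7) and a union bound, some collection of $e^{C_d(h+\log n)}$ samples separates by $\epsilon$ every grid pair at distance greater than $4$. Rounding an arbitrary pair to the grid loses at most $\epsilon/2$. The collection is therefore $\epsilon/2$-resolving. ∎

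### Proof of Lemma 6

Put
$$N=nd,\qquad s^2=\frac1{2\log(40N)},\qquad h=3+\frac{36N}{s^2L^2}.$$
Let $\nu$ be the probability density on $\mathbb R^{n\times d}$ proportional to
$$\exp\big(-\|u\|_F^2/(2s^2)-h(|u|-1)_+\big).$$
A centered Gaussian with covariance $s^2I$ has $|u|>1$ with probability at most $1/20$. Hence $\nu$ is at most twice its density, and
$$\nu(|u|>1)\le1/10,\qquad\nu(|u|\ge3)\le2e^{-2h}.$$

Let $\rho_Z$ be the density of $\sigma\cdot(Z+u)$, where $u\sim\nu$ and $\sigma$ is a uniform permutation. It is positive and depends only on the cloud $Z$. With $\Theta(t)=(1-|t|/h)_+$, define
$$\kappa(X,Z)=\int\Theta\Big(\log\frac{\rho_Z}{\rho_X}\Big)\rho_X.$$

**Separation.** Clearly $\kappa(X,X)=1$. Suppose that $\operatorname{dist}(X,Y)\ge4$, and let $E$ be the ball of radius $1$ about $X$ for $\operatorname{dist}$. The integrand vanishes unless $\rho_X\le e^h\rho_Y$. Therefore
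$$\kappa(X,Y)\le\rho_X(E^c)+e^h\rho_Y(E)\le1/10+2e^{-h}\le1/5.\tag{10}$$

**Lipschitz constant.** Move $Z$ in a direction $v$ with $|v|=1$. Almost everywhere, the derivative of $\log\rho_Z(\omega)$ has absolute value at most $h+|S(\omega)|$, where
$$S(\omega)=s^{-2}\,\mathbb E\big[\langle u,v\rangle\ \big|\ \sigma\cdot(Z+u)=\omega\big].$$
Jensen's inequality and the Gaussian bound on $\nu$ give $\int e^{\lambda|S|}\rho_Z\le4e^{\lambda^2N/(2s^2)}$ for $\lambda>0$.

Only the set $E'=\{\rho_X\le e^h\rho_Z\}$ contributes to the derivative of $\kappa$. A second use of Jensen's inequality gives
$$\exp\Big(\lambda\int_{E'}|S|\rho_X\Big)\le1+4e^{h+\lambda^2N/(2s^2)}.$$
With $\lambda=s\sqrt{h/N}$, we obtain $\int_{E'}|S|\rho_X\le3\sqrt{hN}/s$. Since $|\Theta'|\le1/h$, the function $\kappa(X,\cdot)$ has Lipschitz constant at most
$$1+\frac3s\sqrt{N/h}\le L.$$

**Factorization.** Let $\Xi(t)=e^{-t/2}\Theta(t)$. Both $\Xi$ and $\Xi'$ have $L_2$ norm at most $Ce^{h/2}$. By Plancherel and Cauchy–Schwarz, $\Xi(t)=\int a(\xi)e^{i\xi t}d\xi$ with $\int|a|\le Ce^{h/2}$. Consequently,
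$$\kappa(X,Z)=\iint a(\xi)\,\rho_X(\omega)^{1/2-i\xi}\,\rho_Z(\omega)^{1/2+i\xi}\,d\omega\,d\xi.$$
Splitting $a$ between the two factors and taking real parts gives $\kappa(X,Z)=\langle u_X,v_Z\rangle$ in a real Hilbert space. Both vectors have squared norm at most $Ce^{h/2}$, and $v_Z$ is invariant.

**Finite dimension.** Put $b=1/(20L)$ and $\eta=b/(40N)$. Let $\mathcal G$ be the grid of mesh $\eta/L$ in $[-2,20n+2]^{n\times d}$. Then $\log\#\mathcal G\le CN\log N$.

The Johnson–Lindenstrauss lemma states that, for $R$ vectors in a Hilbert unit ball, some linear map into dimension $O(\delta^{-2}\log R)$ preserves all their inner products within $\delta$. It gives vectors $\tilde u_X,\tilde v_Z\in\mathbb R^m$ with
$$m\le Ce^h\eta^{-2}N\log N,\qquad|\langle\tilde u_X,\tilde v_Z\rangle-\kappa(X,Z)|\le\eta\quad(X,Z\in\mathcal G).$$

Extend $\tilde v$ off the grid by rounding entries down, which increases the error to at most $2\eta$. For $Z\in\mathcal B$, let $V(Z)$ be the average of $\tilde v$ over $Z+[-b,b]^{n\times d}$. This map is invariant. For $X\in\mathcal G$, put $F_X(Z)=\langle\tilde u_X,V(Z)\rangle$.

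Averaging preserves the Lipschitz constant of $\kappa(X,\cdot)$. It turns an error bounded by $2\eta$ into a function with Lipschitz constant at most $2N\eta/b\le1$. Hence $F_X$ is $2L$-Lipschitz, and it is within $Lb+2\eta\le1/10$ of $\kappa(X,\cdot)$.

If $\operatorname{dist}(X,Y)\ge5$ and $X'$ is the rounding of $X$, then $\kappa(X',X)\ge1-\eta$, and $\kappa(X',Y)\le1/5$ by (10). Thus $F_{X'}(X)-F_{X'}(Y)\ge1/2$. The functions $F_X/(2L)$ form a $1/(4L)$-resolving class. Their span has dimension at most $m$, and $\log m\le h+C\log N$. ∎

### Proof of Lemma 7

**Compressing a cloud.** For a sorted vector $x\in\mathbb R^n$, define
$$S(x)_j=\min_{i\le j}(x_j-x_i+20i).$$
This map is 2-Lipschitz and has values in $[20,20n]$. It satisfies
$$S(x)_j=\min\{S(x)_{j-1}+x_j-x_{j-1},\ 20j\}.$$
So consecutive gaps of size at most $20$ are preserved, and larger gaps remain at least $20$. In particular ties are preserved, and $S$ extends to a 2-Lipschitz equivariant map on $\mathbb R^n$. If two entries of $S(x)$ differ by less than $20$, their difference equals the original one. Apply $S$ to matrices column by column.

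**The operators.** A *spread* is a function $\gamma(X)=X^\uparrow_{jc}-X^\uparrow_{ic}$ with $i<j$. It is invariant and 2-Lipschitz. Fix a 1-Lipschitz $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[5,30]$ and to $0$ outside $(4,32)$. For each spread $\gamma$ and each $a\in\{0,1,2\}$, define
$$(\mathcal L_{\gamma,a}f)(X)=\frac18\sum_{\lambda\in2^a8^{\mathbb Z}}\lambda\,\chi(\gamma(X)/\lambda)\,f\big(S(X/\lambda)\big).$$
There are at most $2dn^2$ such operators. If $f$ is 1-Lipschitz and bounded by $1$, each summand is 4-Lipschitz. At most one summand is nonzero at any point, so $\mathcal L_{\gamma,a}f$ is 1-Lipschitz.

**Separation.** Let $W=\operatorname{dist}(X,Y)>0$. If $|X^\uparrow-Y^\uparrow|>W/6$, a sorted entry suffices. Assume otherwise. Choose a power of two $\lambda$ with $10\lambda\le W<20\lambda$, and rescale so that $\lambda=1$.

First, $\operatorname{dist}(S(X),S(Y))\ge W/2\ge5$. If not, relabel so that $|S(X)-S(Y)|<W/2$. Take corresponding columns $x,y$ and any index $i$, and choose $j$ with $y_i=y_j^\uparrow$. Then
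$$|S(x)_i-S(x^\uparrow)_j|<W/2+W/3<20.$$
Hence $|x_i-x_j^\uparrow|<5W/6$, and so $|x_i-y_i|<W$. This holds for every entry, contradicting the definition of $W$.

Second, some spread lies in $[5,30]$ at both $X$ and $Y$. Label the clouds optimally and choose an entry with $|x_i-y_i|=W$. With $j$ as above, $|x_i-x_j^\uparrow|\in[5W/6,7W/6]$. This number is $\gamma(X)$ for some spread $\gamma$, and $|\gamma(X)-\gamma(Y)|\le W/3$. Both values therefore lie in $[W/2,3W/2]\subset[5,30]$.

Choose $f$ in the resolving class that separates $S(X)$ from $S(Y)$ by $\delta$. For this $\gamma$ and the appropriate $a$,
$$|\mathcal L_{\gamma,a}f(X)-\mathcal L_{\gamma,a}f(Y)|\ge\delta/8\ge\delta W/160.\qquad∎$$

### Proof of Proposition 1

Rescale inputs, features and outputs by $n$. The domain becomes $[0,n]^{n\times d}$ and the permitted error becomes $1/10$. Put
$$M=\lceil300D\rceil,\qquad J=\big\lfloor(n-k)/(50M^{1+1/d})\big\rfloor.$$
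The claim is trivial if $J=0$. Otherwise, suppose that both $m$ and $\log_2\#\mathcal F$ are less than $e^{J/8}/6$. We derive a contradiction.

Draw $R=\lceil\log_2\#\mathcal F\rceil+2$ independent pairs of $(n-k)$-point clouds from Lemma 3. Precede each cloud by $k$ copies of $a_1$, and call the resulting pairs $(X_l,Y_l)$.

For a fixed encoder, the first $k$ feature rows coincide and are invariant functions of the remaining points. By Lemma 3, they differ on a given pair by more than $25/M$ with probability at most $3me^{-J/8}\le1/2$. Thus, except with probability $\#\mathcal F\cdot2^{-R}\le1/4$, every encoder has a pair on which these rows differ by at most $25/M$.

Next, $\operatorname{dist}(X_l,Y_l)\ge1/2$ by Lemma 2(c). The fractional parts of the $\theta_{iz}$ are independent and uniform. Hence, for $l\ne l'$, each bridge independently has probability $0.02$ of carrying a point of $X_l$ with parameter in $[0.4,0.6]$ and a point of $Y_{l'}$ with parameter in $[0,0.1]$. In that event, the first point is at distance at least $0.3$ from all of $Y_{l'}$. So all distances $\operatorname{dist}(X_l,Y_{l'})$ are at least $0.3$, except with probability
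$$R^2(0.98)^{JM}\le R^2e^{-6J}\le1/2.$$

Fix a sample with both properties, and take the 1-Lipschitz target
$$G(X)_{\mathbf i}=\min_l\operatorname{dist}(X,X_l).$$
It vanishes at each $X_l$ and is at least $0.3$ at each $Y_l$. For every encoder and every $D$-Lipschitz decoder, the outputs on the edge $(1,\dots,k)$ differ by at most $25D/M<0.1$ on some pair. The error exceeds $1/10$ on one cloud of that pair, a contradiction. ∎
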